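# Classifier-Free Guidance Repairs Linear-Plus-Local Diffusion Models on Multi-View Data Above a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) is used because unguided conditional samples are poor. With exact scores those samples would be perfect, so an explanation has to involve the limitations of the denoiser. We give a nonlinear model in which both the failure and its repair can be proved.

An image consists of $n$ patches that show one latent pose through class-dependent rotations. The pose is uniform on an incoherent, nearly isotropic dictionary of polynomial size in dimension $n^{a+o(1)}$, with $0<a<1$. Without the label, the patches keep their marginals and are pairwise independent. Both denoisers exactly minimize the population denoising loss among sums of a global linear map and arbitrary patchwise functions.

For the probability flow ODE, as $n\to\infty$, we prove a sharp transition at guidance strength $\gamma_*=a/(1-a)$:

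1. For $0\le\gamma<\gamma_*$, the sample agrees on almost every patch with the *unconditional* sample from the same noise, and is far from every image of the class.
2. For every fixed $\gamma>\gamma_*$, the law of the sample converges in total variation to the *true class distribution*.

For bounded nonnegative schedules, the threshold depends only on how much guidance amplifies the positive contrastive principal components over an explicit range of noise levels.

## 1 Introduction

A diffusion model trains a denoiser at each noise level $\sigma$ by minimizing

$$
\mathbb E\,\big|\mathcal D(X+\sigma g;\sigma)-X\big|^2,\qquad g\sim\mathcal N(0,I). \tag{1}
$$

Drawing $X$ from a class distribution $p_c$ gives a conditional denoiser $\mathcal D_c$, and drawing it from the whole dataset gives an unconditional denoiser $\mathcal D_{uc}$. In the parameterization of [3], classifier-free guidance [2] integrates

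$$
\frac{dx}{d\sigma}=\frac{x-\mathcal D_c-\gamma(\mathcal D_c-\mathcal D_{uc})}{\sigma} \tag{2}
$$

from high noise down to $\sigma=0$. The case $\gamma=0$ is naive conditional sampling.

Much of the theory of CFG assumes exact denoisers. It describes changes in confidence and diversity [4], drift toward the boundary of the support [5], the discrepancy from a tilted distribution [6, 9], and whether distortion persists in high dimension [7, 8]. Pfrommer et al. [10] use a coarse unconditional model but keep the conditional one exact. In all these settings $\gamma=0$ already samples $p_c$, so guidance cannot bring the output closer to the data.

Experiments indicate that model error matters. Guidance by a weaker model improves samples [11], and guidance by a model with a restricted view improves global coherence [12]. Practical guidance strengths improve samples while increasing the loss (1) [13]. Separately, it is known that unguided sampling can fail for local denoisers [16, 18] and for computationally bounded ones [19].

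Our starting point is the work of Li, Wang and Qu [1], who ask how naive sampling fails and how CFG corrects it. They observe that naive samples with different labels but the same noise look alike. They attribute this to the nearly linear behavior of denoisers at high noise. For linear denoisers they show that CFG shifts the mean and rescales the *contrastive principal components* (CPCs), the directions in which the conditional and unconditional covariances differ. A linear sampler always outputs a Gaussian, however. That analysis therefore cannot say whether amplifying CPCs ever produces a correct sample of a non-Gaussian class, or how much amplification this would take.

We answer these questions for a model class that combines the two standard descriptions of trained denoisers: global linear maps [14, 15] and local nonlinear maps [16, 17]. The optimal denoiser in this class first couples the patches linearly and then lets each patch decide alone. Without guidance, the shared signal built in the first stage is too weak to coordinate the decisions made in the second. Guidance amplifies this signal by a power of $n$, so a constant strength changes the outcome completely.

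**Contributions.** Under the data assumptions of Section 2.1, we prove the following.

- We compute the exact minimizers of (1) among linear-plus-local denoisers (Proposition 1). The transition from linear to nonlinear behavior follows from the loss and is not imposed.
- Below a threshold, which includes naive sampling, the label affects only a vanishing fraction of the patches (Theorem 1).
- Above the same threshold, CFG samples the class distribution with polynomially small total variation error (Theorem 2). We know of no earlier theorem in which guidance takes a loss-minimizing model from total variation error $1-o(1)$ to $o(1)$.
- Stretching the initial noise along the positive CPCs, with no guidance, has the same threshold. This identifies the mechanism proposed in [1] as the cause of the repair in our model.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. All limits are taken as $n\to\infty$.

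### 2.1 Multi-View Data

An image has $n$ patches, each in $\mathbb R^k$. Fix unit vectors $u_1,\dots,u_M\in\mathbb R^k$, and let $\bar u$ and $\Sigma$ be the mean and covariance of a uniformly chosen one. A class $c$ is given by orthogonal matrices $R_1,\dots,R_n$. Its distribution $p_c$ is uniform on the images

$$
X^j=(R_1u_j,\dots,R_nu_j),\qquad j=1,\dots,M.
$$

Every patch is thus a view of the same *pose* $j$. We call $R_bu_1,\dots,R_bu_M$ the *parts* of patch $b$.

**Assumption 1 (dictionary).** There are constants $a\in(0,1)$ and $\delta>0$ such that $k=n^{a+o(1)}$, $M\le n^{1/\delta}$, and

$$
\max_{j\ne l}|\langle u_j,u_l\rangle|\le n^{-\delta},\qquad \|k\Sigma-I\|\le n^{-\delta},\qquad \sqrt k\,|\bar u|\le n^{-\delta}.
$$

**Assumption 2 (shared parts).** Under the unconditional distribution, each patch has the same law as under $p_c$, and any two patches are independent.

Assumption 2 says that the parts are generic and only their arrangement is specific to the class.

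**Example (oriented textures).** Let $M\in[n,2n]$ be prime, let $k=n^{a+o(1)}$ be even, and choose $\Omega\subset\{1,\dots,(M-1)/2\}$ of size $k/2$. For $j\in\mathbb Z_M$ put

$$
u_j=\sqrt{2/k}\,\big(\cos(2\pi\omega j/M),\ \sin(2\pi\omega j/M)\big)_{\omega\in\Omega}.
$$

These are the Fourier coefficients of the translates of one profile, so $u_j=S^ju_0$ for an orthogonal matrix $S$. Here $\bar u=0$ and $\Sigma=I/k$. For random $\Omega$, Hoeffding's inequality bounds all $|\langle u_j,u_l\rangle|$ with $j\ne l$ by $O(\sqrt{\log M/k})$ with high probability. Fix such an $\Omega$, so that Assumption 1 holds.

Let the label $c$ and the pose $J$ be independent and uniform on $\mathbb Z_M$, and let row $b$ of the image be $u_{J+cb}$. The label is the slant of the texture and the pose is its phase. For $b\ne b'$, the pair $(J+cb,J+cb')$ is uniform on $\mathbb Z_M^2$. Hence the true mixture of the classes satisfies Assumption 2 for every $c$.

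### 2.2 Contrastive Principal Components

Once $c$ is fixed, we use *aligned coordinates*, replacing each patch $x_b$ by $R_b^\top x_b$. Then $X^j=(u_j,\dots,u_j)$. The conditional and unconditional means agree, and the covariances differ by

$$
\Sigma_c-\Sigma_{uc}=(\mathbf 1\mathbf 1^\top-I_n)\otimes\Sigma .
$$

The positive CPCs, meaning the eigenvectors with positive eigenvalue, span the subspace $\{(y,\dots,y):y\in\mathbb R^k\}$. Let $\Pi$ be the orthogonal projection onto it. The corresponding eigenvalues are $(1+o(1))\Lambda$, where

$$
\Lambda=\frac{n-1}{k}=n^{1-a+o(1)}.
$$

### 2.3 Optimal Linear-Plus-Local Diffusion Model

Let $\mathcal F$ consist of all denoisers whose $b$-th patch has the form

$$
\mathcal D(x)_b=h_b(x_b)+\sum_{b'}W_{bb'}x_{b'} .
$$

The square-integrable functions $h_b$ and the matrices $W_{bb'}$ are arbitrary, and may depend on the label and the noise level. The change to aligned coordinates preserves $\mathcal F$.

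Write $t=1/\sigma$ and $z=x/\sigma$. The posterior mean of a patch given its own noisy observation is

$$
f(z,t)=\sum_j\pi_j u_j,\qquad \pi_j=\frac{e^{t\langle u_j,z\rangle}}{\sum_l e^{t\langle u_l,z\rangle}}.
$$

Let $U$ be uniform on the dictionary. Define the average local posterior covariance and the *coupling matrix* by

$$
P(t)=\mathbb E\operatorname{Cov}(U\mid tU+g),\qquad A(t)=(n-1)t^2P(t)\big(I+(n-1)t^2P(t)\big)^{-1}.
$$

The matrix $A(t)$ is symmetric, with $0\preceq A(t)\preceq I$.

**Proposition 1.** *Under Assumption 2, the minimizers of (1) over $\mathcal F$ are unique up to null sets. In aligned coordinates their continuous versions are*

$$
\mathcal D_{uc}(x)_b=f_b,\qquad \mathcal D_c(x)_b=f_b+A(t)\,(\bar x_{-b}-f_b),
$$

*where $f_b=f(x_b/\sigma,t)$ and $\bar x_{-b}$ is the average of the patches other than $b$.*

The proof is in Appendix A. Under Assumption 1, Lemma 3 shows that $A=I-o(1)$ for $1\le\sigma\ll\sqrt\Lambda$, so the conditional denoiser is nearly linear in that range. For $\sigma\le(\log n)^{-3/5}$, $\|A\|$ is smaller than every inverse power of $n$, so the denoiser is nearly local.

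## 3 Analyzing CFG in the Linear-Plus-Local Model

We allow any measurable schedule with $0\le\gamma(\sigma)\le\bar\gamma$. The schedule may depend on $n$, but $\bar\gamma$ is fixed. With $w(t)=1+\gamma(1/t)$ and the denoisers of Proposition 1, equation (2) becomes

$$
\frac{dz_b}{dt}=f_b+w(t)A(t)\Big(\frac{\bar z_{-b}}{t}-f_b\Big). \tag{3}
$$

The right side is globally Lipschitz in $z$ on bounded time intervals, including at $t=0$. We can therefore start at infinite noise, from

$$
z(0)=g+(\beta-1)\Pi g,\qquad g\sim\mathcal N(0,I_{nk}),\qquad 1\le\beta\le n.
$$

Ordinary CFG has $\beta=1$. A larger $\beta$ stretches the initial noise along the positive CPCs.

The *output* $\hat x$ has patches $\hat x_b=\lim_{t\to\infty}z_b(t)/t$, with $\hat x_b=0$ if the limit does not exist. We write $q_c$ for its law. We write $\hat x^{uc}$ for the output of the unconditional sampler $dz_b/dt=f_b$ started at the same $g$.

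The results depend on the schedule and on $\beta$ through one number, the **CPC gain**

$$
G=\beta^2\exp\Big(2\int_1^{\sqrt\Lambda}\gamma(\sigma)\,\frac{d\sigma}{\sigma}\Big). \tag{4}
$$

For constant $\gamma$ and $\beta=1$, we have $G=\Lambda^\gamma$. Up to a factor $1+o(1)$, this is the variance amplification of a positive CPC given by [1, Theorem 1] at $\sigma=1$.

### 3.1 Naive and Weakly Guided Samples Ignore the Label

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $G\le k\,n^{-\varepsilon}$ for a fixed $\varepsilon>0$. With probability $1-O(1/n)$:*

1. *For all but $O(n/\sqrt{\log n})$ patches $b$, both $\hat x_b$ and $\hat x_b^{uc}$ equal the part of patch $b$ most correlated with $g_b$.*
2. *Every image $X^j$ of the class satisfies $|\hat x-X^j|^2=(2+o(1))n$.*

The proof is in Appendix D. Naive sampling has $G=1$ and is covered. Its output is a mosaic of valid but unrelated parts, as far from each class image as an orthogonal image would be.

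### 3.2 How CFG Recovers the Class Distribution

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $G\ge k\,n^{\varepsilon}$ for a fixed $\varepsilon>0$. There is $\nu>0$, depending only on $a,\delta,\varepsilon,\bar\gamma$, such that for all large $n$:*

1. *With probability at least $1-n^{-\nu}$, the output $\hat x$ is exactly the class image $X^j$ that maximizes $\langle X^j,g\rangle$.*
2. $\mathrm{TV}(q_c,p_c)\le n^{-\nu}$.

The proof is in Appendix E. Both theorems come from a comparison of two signals.

- **The private signal.** The initial noise of a patch gives each pose a score of order $1$. These scores are independent across patches.
- **The shared signal.** The linear stage adds a common, approximately Gaussian vector to all patches. It gives each pose a score of order $\sqrt{G/k}$, up to factors $n^{o(1)}$.

When the coupling vanishes, each patch commits to its highest-scoring pose. The larger signal decides the outcome. The shared signal is itself random and favors no pose, which is why guidance restores coherence without collapsing the class onto a few images.

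### 3.3 The Critical Guidance Strength

**Corollary 3.** *Under Assumptions 1 and 2, take $\beta=1$ and a constant $\gamma\ge0$, and let $\gamma_*=a/(1-a)$. Then*

$$
\mathrm{TV}(q_c,p_c)\longrightarrow\begin{cases}1,&\gamma<\gamma_*,\\ 0,&\gamma>\gamma_*.\end{cases}
$$

*For the oriented textures and any labels $c\ne c'$, the squared Wasserstein distances satisfy*

$$
\frac{W_2^2(p_c,p_{c'})}{n}\to2,\qquad \frac{W_2^2(q_c,q_{c'})}{n}\longrightarrow\begin{cases}0,&\gamma<\gamma_*,\\ 2,&\gamma>\gamma_*.\end{cases}
$$

The second statement is a rigorous counterpart of the inter-class similarity experiment in [1]. We record four further consequences.

- **Only one noise interval affects the threshold.** Bounded guidance outside $[1,\sqrt\Lambda]$ does not enter (4). Compare the empirical study of guidance intervals in [20].
- **CPC amplification alone suffices.** Taking $\gamma\equiv0$ and $\beta=\sqrt n$ satisfies Theorem 2. This is a covariance analogue of the mean-shifted initialization in [1].
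- **The loss selects the wrong denoiser.** The guided denoiser also belongs to $\mathcal F$. So $\mathcal F$ contains an asymptotically exact sampler, but minimizing (1) does not find it.
- **Both halves of the model are needed.** With purely linear denoisers the output is Gaussian. With purely local ones, Assumption 2 makes the guidance term zero.

## 4 Discussion and Conclusion

In the model studied here, naive sampling fails despite unlimited data, exact optimization and exact integration. A constant guidance strength removes the failure, and the mechanism is the CPC amplification identified in [1].

The conclusions depend on the restrictions we have stated.

- The class $\mathcal F$ applies its linear and local maps in parallel. A network that pools the aligned patches before its nonlinearity can represent the exact conditional denoiser. We make no claim about any particular trained network.
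- The full recovery of diversity uses equally likely poses and a nearly isotropic dictionary. With unequal CPC eigenvalues we expect coherent but biased samples, and we have not proved this.
- The results are asymptotic, and concern the ODE integrated to $\sigma=0$. Stochastic samplers, discretization and the window $G=k\,n^{o(1)}$ are not covered.

---

# Appendices

We work in aligned coordinates and take $n$ large. The constants $C,c_0>0$ depend only on $a,\delta,\varepsilon,\bar\gamma$ and may change between lines. Decreasing $\delta$ preserves Assumption 1, so we assume $\delta<a$. Since $\Sigma$ has full rank, $M\ge k\ge n^\delta$. Set

$$
\bar w=1+\bar\gamma,\qquad \eta=\frac{\min(\varepsilon,\delta)}{500(1+2\bar w)},\qquad T=(\log n)^{3/5},\qquad \|z\|_*=\max_j|\langle u_j,z\rangle|\le|z|.
$$

We say that $i$ *leads by* $\Delta$ at $z$ if $\langle u_i-u_j,z\rangle\ge\Delta$ for every $j\ne i$. Incoherence gives

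$$
|\langle u_j,f(z,t)\rangle-\pi_j|\le n^{-\delta}. \tag{5}
$$

Besides Hoeffding's inequality and Gaussian interpolation, we use three standard facts [21, 22].

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$.
- **Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(Y_j-Y_l)^2\ge\mathbb E(Y'_j-Y'_l)^2$ for all $j,l$, then $\mathbb E\max Y_j\ge\mathbb E\max Y'_j$.
- **Maxima.** The expected maximum of $N$ centered Gaussians of variance at most $1$ is at most $\sqrt{2\log N}$. For independent standard Gaussians it is $\sqrt{2\log N}-o(1)$.

## A The Optimal Denoisers

*Proof of Proposition 1.* Since $\mathcal F$ is a linear space, it suffices to show that the residual of patch $b$ is orthogonal to every function of $x_b$ and uncorrelated with every other patch. Uniqueness follows from strict convexity in $L^2$, because the noisy data have a positive density.

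In the unconditional case, the residual $X_b-f_b$ has mean zero given $x_b$. By Assumption 2 it is independent of each $x_{b'}$ with $b'\ne b$.

In the conditional case, $x_b=U+\sigma g_b$ and the residual is

$$
(I-A)(U-f_b)-\sigma A\bar g_{-b}.
$$

It has mean zero given $x_b$. For $b'\ne b$, its cross-moment with $x_{b'}$ is

$$
(I-A)P-\frac{\sigma^2}{n-1}A=P-A\Big(P+\frac{\sigma^2}{n-1}I\Big)=0.\qquad\blacksquare
$$

## B Gaussian Estimates

**Lemma 1.** *Let $F(y)$ be one coordinate of $\operatorname{softmax}(y)$, or a product of two. If $Y\sim\mathcal N(m,K)$ and $Y'\sim\mathcal N(m',K')$, then*

$$
|\log\mathbb EF(Y)-\log\mathbb EF(Y')|\le4\max_i|m_i-m_i'|+10\max_{i,j}|K_{ij}-K'_{ij}|.
$$

*Proof.* We have $\partial_i\log\pi_l=\mathbf 1_{i=l}-\pi_i$ and $\partial_{ij}\log\pi_l=\pi_i\pi_j-\mathbf 1_{i=j}\pi_i$. Hence $\sum_i|\partial_iF|\le4F$ and $\sum_{i,j}|\partial_{ij}F|\le20F$.

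Let $Y_\theta$ be Gaussian with mean and covariance interpolated linearly. Then

$$
\frac{d}{d\theta}\mathbb EF(Y_\theta)=\sum_i(m_i-m'_i)\,\mathbb E\partial_iF(Y_\theta)+\frac12\sum_{i,j}(K_{ij}-K'_{ij})\,\mathbb E\partial_{ij}F(Y_\theta).
$$

Divide by $\mathbb EF(Y_\theta)$ and integrate over $\theta\in[0,1]$. ∎

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I_k)$ and $s_j=\langle u_j,\xi\rangle$.*

*(a) For $0<\Delta\le1$, some index leads by $\Delta$ at $\xi$ with probability at least $1-C\Delta\sqrt{\log n}$.*

*(b) The law of $\arg\max_js_j$ is within $n^{-\delta/4}$ of uniform in total variation.*

*(c) If a set $B$ of indices has $|B|\ge\sqrt M$, then for all $x\ge0$,*

$$
\mathbb P\Big(\max_{j\in B}s_j\le\sqrt{2\log|B|}-1-x\Big)\le e^{-x^2/2}.
$$

*Proof.* (a) Let $\mathcal C_j$ be the set of $\xi$ at which $s_j$ is the unique maximum, and put $h=2\Delta$. On $\mathcal C_j+hu_j$, the index $j$ leads by $h(1-n^{-\delta})\ge\Delta$. These translates are therefore disjoint. By a change of variables, their total Gaussian measure is

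$$
\mathbb E\exp\big(-h\max_js_j-h^2/2\big)\ge1-h\sqrt{2\log M}-h^2/2.
$$

(b) Put $\tau=n^{\delta/3}$. Apply Lemma 1 to $\tau s$ and $\mathcal N(0,\tau^2I_M)$. It shows that each coordinate of $\operatorname{softmax}(\tau s)$ has mean $(1+O(n^{-\delta/3}))/M$.

If the maximizer leads by $2\log M/\tau$, this softmax is within $2/M$ in $\ell^1$ of the indicator of the maximizer. By (a), such a lead fails with probability $O((\log n)^{3/2}n^{-\delta/3})$. Adding the three errors proves (b).

(c) Since $\mathbb E(s_j-s_l)^2\ge2(1-n^{-\delta})$ for $j\ne l$, Sudakov–Fernique gives $\mathbb E\max_Bs_j\ge\sqrt{2\log|B|}-1$. The maximum is $1$-Lipschitz in $\xi$, so concentration applies. ∎

The next lemma shows that the coupling matrix is nearly scalar up to time $T$ and negligible afterward.

**Lemma 3.** *There is a continuous function $m$ with $e^{-14t^2}\le m(t)\le1$ such that*

$$
\alpha(t)=\frac{\Lambda t^2m(t)}{1+\Lambda t^2m(t)}
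$$

*satisfies*

$$
\|A(t)-\alpha(t)I\|\le CT^2n^{-\delta}\alpha(t)\qquad(t\le T). \tag{6}
$$

*Moreover, for all $t\ge0$,*

$$
\|A(t)\|\le4nMt^2e^{-t^2/8}. \tag{7}
$$

*Proof.* Let $\pi$ be the posterior of $J$ given $tu_J+g$. Then

$$
P(t)=\frac12\sum_{j\ne l}\mathbb E[\pi_j\pi_l]\,(u_j-u_l)(u_j-u_l)^\top .
$$

The same sum with weights $M^{-2}$ equals $\Sigma$.

Let $K$ be the Gram matrix of the dictionary. Given $J$, the logits of $\pi$ are Gaussian, with covariance $t^2K$ and mean equal to the $J$-th column of $t^2K$. Replace $K$ by $I_M$ and average over $J$. By symmetry, $\mathbb E[\pi_j\pi_l]$ then takes one value for all $j\ne l$, which we call $m(t)/M^2$.

We have $m(t)\le1$ because $\sum_{j\ne l}\pi_j\pi_l\le1-1/M$. Lemma 1 with $Y'=0$ gives $m(t)\ge e^{-14t^2}$.

Applying Lemma 1 to the replacement of $K$ by $I_M$ gives

$$
e^{-14t^2n^{-\delta}}m(t)\Sigma\preceq P(t)\preceq e^{14t^2n^{-\delta}}m(t)\Sigma .
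$$

For $t\le T$, every eigenvalue of $(n-1)t^2P(t)$ is therefore $\Lambda t^2m(t)(1+O(T^2n^{-\delta}))$. The map $x\mapsto x/(1+x)$ does not increase distances on a logarithmic scale, so (6) follows.

For (7), estimate $U$ by the dictionary vector most correlated with $tU+g$. A given wrong vector $u_l$ beats $u_J$ with probability at most $e^{-t^2(1-\langle u_J,u_l\rangle)/4}\le e^{-t^2/8}$. The posterior mean has no larger squared error than this estimator, so $\operatorname{tr}P(t)\le4Me^{-t^2/8}$. Finally, $A\preceq nt^2P$. ∎

## C Decomposing the CFG-Guided ODE

### C.1 The Amplitude of the Shared Signal

Define the nondecreasing function

$$
\rho(t)=\frac{\beta}{\sqrt n}\exp\Big(\int_0^t w(s)\alpha(s)\frac{ds}{s}\Big).
$$

Lemma 3 gives three bounds:

- On $[0,\Lambda^{-1/2}]$, we have $\alpha\le\Lambda t^2$, so $\int\alpha\,dt/t\le1/2$.
- On $[\Lambda^{-1/2},1]$, we have $0\le1-\alpha\le e^{14}/(\Lambda t^2)$, so $\int(1-\alpha)\,dt/t\le C$.
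- On $[1,T]$, we have $\int\alpha\,dt/t\le\log T$.

Together with $1\le w\le\bar w$, they imply

$$
\int_0^T\alpha\,\frac{dt}{t}\le C\log n,\qquad \rho(T)^2=\frac Gk\,n^{o(1)}, \tag{8}
$$

$$
\frac{\rho(t)}{\rho(s)}\le\Big(\frac ts\Big)^{\bar w}\quad(0<s\le t),\qquad \sqrt k\,\rho(t)\ge c_0\big(\Lambda^{-1/2}+t\big)\quad(t\le1). \tag{9}
$$

Write the propagator of $\dot y=(w/t)Ay$ from time $s$ to time $t$ as $\frac{\rho(t)}{\rho(s)}\Psi(t,s)$. Then $\partial_t\Psi=(w/t)(A-\alpha I)\Psi$ and $\Psi(s,s)=I$. Put $B(t)=\partial_t\Psi(t,0)$. By (6), (8) and Grönwall's inequality, for $s\le t\le T$,

$$
\|\Psi(t,s)\|\le2,\qquad \int_0^T\|B(t)\|\,dt\le n^{-\delta/2}.
$$

### C.2 Shared and Private Components

Bars denote averages over the $n$ patches. Averaging (3) gives

$$
\dot{\bar z}=\frac wtA\bar z+(I-wA)\bar f .
$$

Set $\xi=\sqrt n\,\bar g\sim\mathcal N(0,I_k)$ and $y_b=z_b-\bar z$. Since $\|I-wA\|\le\bar w$, variation of constants gives, for $t\le T$,

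$$
z_b=v+r+y_b,\qquad v(t)=\rho(t)\Psi(t,0)\xi,\qquad |r(t)|\le2\bar w\,\rho(t)H(t), \tag{10}
$$

where

$$
H(t)=\int_0^t\frac{|\bar f(s)|}{\rho(s)}\,ds .
$$

Here $v$ is the shared Gaussian signal, $r$ is the accumulated nonlinear feedback, and $y_b$ is private to patch $b$.

Let $\mathcal E$ be the event that

$$
\max_b|g_b|\le\sqrt n,\qquad \max_b\|g_b\|_*\le T,\qquad \|\xi\|_*\le T,\qquad \int_0^T\|B(t)\xi\|_*\,dt\le Tn^{-\delta/2}.
$$

The last integral is $n^{-\delta/2}$-Lipschitz in $\xi$, with mean at most $n^{-\delta/2}\sqrt{2\log2M}$. Since $k=o(n)$ and $T^2/\log n\to\infty$, concentration and a union bound give $\mathbb P(\mathcal E)\ge1-1/n$. **We work on $\mathcal E$ from now on.** In particular,

$$
\|v(t)/\rho(t)-\xi\|_*\le Tn^{-\delta/2},\qquad \|v(t)\|_*\le2T\rho(t)\qquad(t\le T). \tag{11}
$$

Using $\bar z_{-b}=\bar z-y_b/(n-1)$, we find

$$
\dot y_b=(I-wA)(f_b-\bar f)-\frac{w}{(n-1)t}Ay_b,\qquad y_b(0)=g_b-\bar g.
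$$

The first term has norm at most $2\bar w$, and the second cannot increase $|y_b|$. This gives the first bound below. Inserting it into the equation and using (6) and (8) gives the second:

$$
|y_b(t)|\le3\sqrt n,\qquad \|y_b(t)\|_*\le CT\qquad(t\le T). \tag{12}
$$

Feedback produced at very high noise is amplified as strongly as the Gaussian signal, so it needs a separate estimate.

**Lemma 4.** *Let $t_*=\sup\{t\le n^{-2\eta}:\rho(t)\le n^\eta\}$, with $t_*=0$ if the set is empty. Then $H(t_*)\le n^{-\eta}$.*

*Proof.* If $t\|z\|_*\le1$, then $|M\pi_j-1|\le Ct\|z\|_*$ for every $j$. Also,

$$
f-\bar u=\frac1M\sum_j(M\pi_j-1)(u_j-\bar u).
$$

By Cauchy–Schwarz, $|f-\bar u|\le\|\Sigma\|^{1/2}\max_j|M\pi_j-1|\le Ct\|z\|_*/\sqrt k$.

Suppose $0<t\le t_*$ and $H(t)\le1$. By (10)–(12), $\|z_b(t)\|_*\le CT(1+\rho(t))$. Hence $t\|z_b\|_*\le CTn^{-\eta}\le1$, and (9) gives

$$
\frac{|\bar f|}{\rho}\le\frac{n^{-\delta}+CTt(1+\rho)}{\sqrt k\,\rho}\le\frac{Cn^{-\delta}}{\Lambda^{-1/2}+t}+CT .
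$$

Integrating gives $H(t)\le Cn^{-\delta}\log n+CTn^{-2\eta}\le n^{-\eta}$. By continuity, $H$ never reaches $1$ on $[0,t_*]$, so this bound holds at $t_*$. ∎

### C.3 The Local Regime

By (6)–(8), $\int_0^\infty\|A\|\,dt/t\le C\log n$. Grönwall's inequality applied to (3) then gives $\max_b|z_b(t)|\le n^C(1+t)$. With (7), this implies

$$
\int_T^\infty|\dot z_b-f_b|\,dt\le n^C\int_T^\infty t^2e^{-t^2/8}\,dt\le\frac1n. \tag{13}
$$

Outside $\mathcal E$, the same argument shows that the left side is finite. Thus $|\hat x_b|\le1$ always.

**Lemma 5.** *Let $t_0\ge0$ and $n^{-\delta/4}\le\Delta\le1$. Suppose $\dot z=f(z,t)+e(t)$ for $t\ge t_0$, with $\int_{t_0}^\infty|e|\le\Delta/8$. If $i$ leads by $\Delta$ at $z(t_0)$, then $z(t)/t\to u_i$.*

*Proof.* For $j\ne i$, put $\Delta_j=\langle u_i-u_j,z\rangle$. By (5),

$$
\dot\Delta_j\ge\pi_i-\pi_j-2n^{-\delta}-2|e|.
$$

Let $t_1=2\log(10M)/\Delta$. As long as every $\Delta_j\ge\Delta/2$, we have $\pi_i\ge\pi_j$, and also $\pi_i\ge0.9$ once $t\ge t_1$. During that period,

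$$
\Delta_j(t)\ge\tfrac34\Delta-2n^{-\delta}t_1+\tfrac12\big(t-\max(t_0,t_1)\big)_+ .
$$

Since $n^{-\delta}t_1=o(\Delta)$, the right side exceeds $\Delta/2$, so the lead persists forever. Thus $f(z(t),t)\to u_i$, and the conclusion follows because $e$ is integrable. ∎

## D Below the Threshold: Proof of Theorem 1

By (8), $\rho(T)\le n^{-\varepsilon/3}$, so $t_*=n^{-2\eta}$. There are two effects to rule out. The patches might coordinate through the feedback $r$. Guidance might also flatten the top scores of a patch so much that even a tiny shared signal selects the winner.

**Step 1: reduction to separate patches.** Put

$$
s_{bj}=\langle u_j,z_b\rangle,\qquad g_{bj}=\langle u_j,g_b\rangle,\qquad \kappa=1-w\alpha,
$$

and let $\pi_{bj}$ be the softmax weights of patch $b$. Define

$$
e_b(t)=\max_j|\dot s_{bj}-\kappa\pi_{bj}|.
$$

Let $\tau$ be the largest time in $[0,T]$ such that $|r|\le n^{-\eta}$ on $[0,\tau]$. By (3), (5) and (6),

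$$
e_b\le CT^2n^{-\delta}+\frac wt\Big\|A\Big(v+r-\frac{y_b}{n-1}\Big)\Big\|_* .
$$

We have $(w/t)Av=(w\alpha/t)v+\rho B\xi$ and $\|A\|\le2\alpha$. The definition of $\mathcal E$, together with (8), (11) and (12), gives

$$
\int_0^\tau e_b\,dt\le n^{o(1)}\big(n^{-\delta}+n^{-\varepsilon/3}+n^{-\eta}+n^{-1/2}\big).
$$

Also, $|s_{bj}(0)-g_{bj}|\le T\rho(0)$. Hence, for every $b$,

$$
\max_j|s_{bj}(0)-g_{bj}|+\int_0^\tau e_b\,dt\le n^{-\eta/2}. \tag{14}
$$

The main term has a small total budget:

$$
\sum_j\int_0^T|\kappa|\,\pi_{bj}\,dt\le\bar wT. \tag{15}
$$

**Step 2: the patches do not coordinate.** Let $\theta=\frac12\sqrt{\log M}$ and $N=\lceil M^{1/100}\rceil$. Call a pair $(b,j)$ *quiet* if $g_{bj}\le\theta$ and at least $N$ indices $l$ have $g_{bl}\ge\theta+3$.

Apply Lemma 2(c), with $x=0.8\sqrt{\log M}$, to $N$ disjoint blocks of size at least $M^{0.98}$. A given pair then fails to be quiet with probability at most

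$$
M^{-1/8}+NM^{-0.32}\le2M^{-1/8}.
$$

These events are independent across $b$. By Hoeffding's inequality and a union bound over $j$, with probability $1-O(1/n)$,

$$
\frac1n\#\{b:(b,j)\text{ is not quiet}\}\le2M^{-1/8}+n^{-1/4}\qquad\text{for every }j. \tag{16}
$$

Assume (16), and fix a quiet pair $(b,j)$. By (14) and (15), all but $\bar wT$ of the $N$ high scores stay above $\theta+1$ throughout $[0,\tau]$. As long as $s_{bj}\le\theta+1$, we therefore have $\pi_{bj}\le2/N$. This in turn gives

$$
s_{bj}\le\theta+2\bar wT/N+n^{-\eta/2}<\theta+1.
$$

By continuity, $\pi_{bj}\le2/N$ on all of $[0,\tau]$.

With (16), this shows $\max_j\bar\pi_j\le Cn^{-\delta/100}$. Consequently,

$$
|\bar f|^2=\sum_{j,l}\bar\pi_j\bar\pi_l\langle u_j,u_l\rangle\le\max_j\bar\pi_j+n^{-\delta}\le Cn^{-\delta/100}\qquad\text{on }[0,\tau].
$$

Split the integral in (10) at $t_*$, and use Lemma 4 and (9). For $t\le\tau$,

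$$
|r(t)|\le Cn^{-\varepsilon/3-\eta}+CT\,(Tn^{2\eta})^{\bar w}\,n^{-\delta/200}\le\tfrac12n^{-\eta},
$$

by the choice of $\eta$. Hence $\tau=T$.

**Step 3: most patches keep their initial leader.** Let $\ell=\sqrt T$ and $L=\lceil\ell\rceil$. For a given patch, order the values $g_{bj}$ as $g_{(1)}\ge g_{(2)}\ge\cdots$. Call the patch *typical* if

$$
g_{(1)}-g_{(2)}\ge\frac1{\log n},\qquad g_{(1)}-g_{(L+1)}\le3\ell .
$$

By Lemma 2(a), the first condition fails with probability $O((\log n)^{-1/2})$. For the second, use concentration, and apply Lemma 2(c) to $L+1$ disjoint blocks of size $\lfloor M/(L+1)\rfloor$. Except with probability $(L+2)e^{-\ell^2/2}$,

$$
g_{(1)}\le\sqrt{2\log M}+\ell,\qquad g_{(L+1)}\ge\sqrt{2\log M}-2-\ell.
$$

By Hoeffding's inequality, with probability $1-O(1/n)$ only $O(n/\sqrt{\log n})$ patches are not typical.

Fix a typical patch, drop the index $b$, and let $i$ maximize $g_j$. Put $\Delta_j=s_i-s_j$ for $j\ne i$.

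For $t\le1$, (10)–(12) give $\|z\|_*\le CT$, so every $\pi_j\le e^{CT}/M\le n^{-\delta/2}$. By (14), $|s_j(1)-g_j|\le2n^{-\eta/2}$ for all $j$. In particular, $\Delta_j(1)\ge1/(2\log n)$.

For $t\ge1$ the sign of $\kappa$ may change, so we use a quantity that is insensitive to it. While $\Delta_j>0$, define

$$
V_j=s_j-\frac1t\log\big(1-e^{-t\Delta_j}\big).
$$

Regard $V_j$ as a function of $(s_i,s_j,t)$. With $\zeta=(e^{t\Delta_j}-1)^{-1}$, its partial derivatives are

$$
\frac{\partial V_j}{\partial s_j}=1+\zeta,\qquad \frac{\partial V_j}{\partial s_i}=-\zeta,\qquad \frac{\partial V_j}{\partial t}=\frac{\log(1-e^{-t\Delta_j})}{t^2}-\frac{\zeta\Delta_j}{t}\le0.
$$

Since $\pi_i/\pi_j=e^{t\Delta_j}$, we have $(1+\zeta)\pi_j=\zeta\pi_i$. The terms containing $\kappa$ therefore cancel along the trajectory, and

$$
\dot V_j\le(1+2\zeta)\,e_b\le(1+2/\Delta_j)\,e_b.
$$

Let $\tau'$ be the largest time in $[1,T]$ such that $\min_j\Delta_j\ge n^{-\eta/4}$ on $[1,\tau']$. We have $V_j(1)\le g_{(1)}+1+\log(4\log n)$. By (14),

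$$
V_j(t)\le g_{(1)}+\ell\qquad(1\le t\le\tau',\ j\ne i).
$$

Fix such a $t$, and let $j\ne i$ maximize $s_j(t)$. By (15), one of the $L$ indices with initial ranks $2,\dots,L+1$ has lost at most $\bar wT/L\le\bar w\ell$ through the main term. Hence

$$
s_j(t)\ge g_{(1)}-(3+\bar w)\ell-1.
$$

Combining the last two bounds gives

$$
t\Delta_j\ge1-e^{-t\Delta_j}=e^{-t(V_j-s_j)}\ge e^{-CT\ell}=e^{-C(\log n)^{9/10}}.
$$

So $\min_j\Delta_j(t)\ge n^{-o(1)}>2n^{-\eta/4}$, which forces $\tau'=T$.

**Step 4: conclusion.** At time $T$, the initial leader $i$ of a typical patch leads by $n^{-\delta/4}$. By (13) and Lemma 5, $\hat x_b=u_i$. Lemma 5 with $t_0=0$ and $e=0$ also gives $\hat x_b^{uc}=u_i$. This proves part 1.

If $j$ is the initial leader of patch $b$, then $(b,j)$ is not quiet. By (16), each $j$ is the leader of only $o(n)$ patches, uniformly in $j$. Every other typical patch contributes $2+O(n^{-\delta})$ to $|\hat x-X^j|^2$. Each of the remaining $o(n)$ patches contributes at most $4$. This proves part 2. ∎

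## E Above the Threshold: Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* By (8), $\rho(T)\ge n^{\varepsilon/3}$. By (9) and the choice of $\eta$,

$$
\rho(n^{-2\eta})\ge\rho(T)\,(n^{-2\eta}/T)^{\bar w}>n^\eta .
$$

Hence $\rho\ge n^\eta$ on $[t_*,T]$. Since $|\bar f|\le1$, Lemma 4 gives $H(T)\le(1+T)n^{-\eta}$. By (10)–(12), simultaneously for all patches,

$$
\Big\|\frac{z_b(T)}{\rho(T)}-\xi\Big\|_*\le Tn^{-\delta/2}+2\bar wH(T)+\frac{CT}{\rho(T)}\le n^{-\eta/2}.
$$

Let $i$ maximize $\langle u_j,\xi\rangle=\langle X^j,g\rangle/\sqrt n$. By Lemma 2(a), $i$ leads by $3n^{-\eta/2}$ at $\xi$, except with probability $O(n^{-\eta/2}\sqrt{\log n})$. In that case $i$ leads by $\rho(T)n^{-\eta/2}\ge1$ at every $z_b(T)$.

By (13) and Lemma 5, $\hat x_b=u_i$ for all $b$, so $\hat x=X^i$. By Lemma 2(b), the law of $i$ is within $n^{-\delta/4}$ of uniform. Adding the exceptional probabilities, including that of $\mathcal E^c$, proves both statements with $\nu=\eta/3$. ∎

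*Proof of Corollary 3.* Here $G/k=n^{(1-a)\gamma-a+o(1)}$. Theorem 1 applies when $\gamma<\gamma_*$, and Theorem 2 applies when $\gamma>\gamma_*$. This gives the total variation limits.

For the oriented textures with $c\ne c'$, the equation $j+cb=j'+c'b$ has at most one solution $b$ modulo $M$. Images of different classes therefore share at most one patch, and their squared distance is $(2+o(1))n$. This gives the limit for $p_c$ and $p_{c'}$.

All outputs have squared norm at most $n$. For $\gamma>\gamma_*$, Theorem 2 therefore transfers the same limit to $q_c$ and $q_{c'}$.

For $\gamma<\gamma_*$, run both samplers from the same noise in the original coordinates. With probability $1-O(1/n)$, each agrees on all but $o(n)$ patches with $\hat x^{uc}$, which does not depend on the label. This coupling has expected squared cost $o(n)$. ∎
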